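\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{definition}[thm]{Definition}

\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\LP}{\textnormal{LP}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Multiple Knapsack with Polylogarithmic Additive Error\\ via Container Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multiple Knapsack problem, items with weights and profits are packed into bins of arbitrary capacities. Approximation schemes for the problem give up a fraction of the optimum, and the additive algorithms for Bin Packing give up whole bins, each of which may hold many items. We show that it suffices to give up the profit of polylogarithmically many \emph{items}. If all profits are at most $1$, a solution of profit $\OPT-O(\log^{5/2}\OPT)$ can be found in expected polynomial time. The bound holds against the configuration LP, for which it is optimal up to the exponent. It extends to several multiple knapsack constraints together with a matroid constraint, and to the rounding of submodular objectives under one multiple knapsack constraint. In contrast, with a bipartite matching constraint it is NP-hard to achieve error $c\sqrt{\OPT}$, for some $c>0$. Our main tool is \emph{container grouping}, which rounds the weights of parts of a configuration while keeping their contents fractional.
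\end{abstract}

\section{Introduction}

Packing items into bins of limited capacity is one of the oldest subjects in approximation algorithms. In Bin Packing all items must be packed, using as few identical bins as possible. In Multiple Knapsack the bins are given, their capacities are arbitrary, and we seek the most profitable set of items that fits.

Progress on Bin Packing came in two steps. Fernandez de la Vega and Lueker~\cite{FL81} introduced linear grouping and obtained an asymptotic error of $\eps\cdot\OPT$ bins. Karmarkar and Karp~\cite{KK82} then reduced the error to $O(\log^2\OPT)$ bins. For Multiple Knapsack the first step is well understood. The problem has approximation schemes~\cite{CK05,Ja10,Ja12}, and Fairstein, Kulik and Shachnai~\cite{FKS21} developed a fractional form of linear grouping which gives such schemes for a much wider class of problems.

The second step has been missing. The natural unit of additive error in a knapsack problem is the profit of one item. Bin packing algorithms measure their error in bins, and a single bin may carry a large share of the profit. Rounding the assignment LP~\cite{ST93} does measure the error in items, but it loses one item in every bin. Already for $m$ identical bins that hold $m$ items of unit profit each, neither approach guarantees an error below $m=\sqrt{\OPT}$.

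In this paper we prove a Karmarkar--Karp theorem for Multiple Knapsack. In its simplest form it says that \emph{if $n$ items fit into bins of arbitrary capacities, even fractionally, then all but $O(\log^{5/2}n)$ of them can be packed efficiently}. No capacity is exceeded and no bin is added. The proof uses a technique that we call \emph{container grouping}.

\subsection{Problem Definition}

We use the terminology of~\cite{FKS21}. Let $I$ be a set of $n$ items. A \emph{multiple knapsack constraint} (MKC) is a triple $(w,B,W)$, where $w(i)\ge0$ is the weight of item $i$, $B$ is a non-empty set of bins, and $W(b)\ge0$ is the capacity of bin $b$. A \emph{packing} of $S\subseteq I$ places every item of $S$ in a bin so that the total weight in each bin $b$ is at most $W(b)$.

An instance of \emph{modular $d$-MKCP} consists of $d$ MKCs $(w_t,B_t,W_t)$, $1\le t\le d$, a family $\II\subseteq2^I$, and profits $p_i\ge0$. A solution is a set $S\in\II$ with a packing of $S$ for each MKC. Its profit is $p(S)=\sum_{i\in S}p_i$, and $\OPT$ is the maximum profit. Under a \emph{matroid constraint}, $\II$ is the family of independent sets of a matroid, given by an oracle. Under a \emph{matching constraint}, the items are the edges of a graph and $\II$ is the family of its matchings. Multiple Knapsack is the case $d=1$, $\II=2^I$. Multiple-Choice Multiple Knapsack is the case $d=1$ in which the items are divided into classes and $\II$ allows one item per class.

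Let $P(\II)$ be the convex hull of the indicator vectors of $\II$. The \emph{configuration LP} chooses $x\in P(\II)$ and, for every $t$ and $b\in B_t$, a probability distribution $z_{t,b}$ over the sets $C\subseteq I$ with $w_t(C)\le W_t(b)$. It maximizes $p\cdot x$ subject to
\begin{equation}\label{eq:lp}
x_i\le\sum_{b\in B_t}\Pr_{C\sim z_{t,b}}(i\in C)\qquad\text{for all } i\in I,\ 1\le t\le d.
\end{equation}
Its value $\LP$ is at least $\OPT$. All numbers are rational, and distributions are given by listing their supports. We write $\log a$ for $\log_2\max\{a,2\}$. The constants hidden in $O(\cdot)$ are absolute.

\subsection{Our Results}

The following is our main theorem (see also Table~\ref{tab:results}).

\begin{thm}\label{thm:main}
There is a randomized algorithm which, given an instance of modular $d$-MKCP with a matroid constraint and profits in $[0,1]$, returns a solution of profit at least
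\[
\OPT-O\big(d\log^{5/2}\OPT+d^2\log\OPT\big).
\]
The same bound holds with $\LP$ in place of $\OPT$. The expected running time is polynomial, even if $d$ is part of the input.
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
Additional constraint & Error in \cite{FKS21} & Error here & Lower bound\\
\hline\hline
None & $\eps\cdot\OPT$ & $O(\log^{5/2}\OPT)$ & LP gap $\log^{1/2-o(1)}\OPT$ \cite{Slot26}\\
\hline
Matroid & $\eps\cdot\OPT$ & $O(\log^{5/2}\OPT)$ & LP gap $\log^{1/2-o(1)}\OPT$ \cite{Slot26}\\
\hline
Matching or 2 matroids & $\eps\cdot\OPT$ & $-$ & $c\sqrt{\OPT}$ is NP-hard (here)\\
\hline
\end{tabular}
\caption{Additive error for modular $d$-MKCP with fixed $d$ and profits in $[0,1]$}
\label{tab:results}
\end{table}

To our knowledge, Theorem~\ref{thm:main} is new even for Multiple Knapsack with identical bins and unit profits. Scaling by the largest profit $p_{\max}$ gives the following special case.

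\begin{thm}\label{thm:mk}
For Multiple Knapsack and for Multiple-Choice Multiple Knapsack, a solution of profit $\OPT-O\big(p_{\max}\log^{5/2}(\OPT/p_{\max})\big)$ can be found in expected polynomial time.
\end{thm}

Some power of the logarithm is necessary against the LP. By~\cite{Slot26}, there are Bin Packing instances with $n$ items that fit fractionally into $n/3$ bins but need $\Omega(\sqrt{\log n/\log\log n})$ more bins. With unit profits and $\lceil n/3\rceil$ bins we get $\LP=n$ and $\OPT\le n-\Omega(\sqrt{\log n/\log\log n})$, since each item left out would fit into a bin of its own. Hence the worst-case additive gap of the configuration LP for Multiple Knapsack is $\log^{\Theta(1)}\OPT$. We do not determine the exponent, which lies between $1/2$ and $5/2$.

Theorem~\ref{thm:main} also shows that scheduling on related machines can be solved without any loss in makespan once a few jobs may be rejected.

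\begin{cor}\label{cor:sched}
Given $n$ jobs and machines of arbitrary speeds, one can schedule in expected polynomial time all but $O(\log^{5/2}n)$ of the jobs within the optimal makespan of the whole instance.
\end{cor}

Our rounding applies to submodular objectives as well. For $f:2^I\to\mathbb{R}_{\ge0}$ given by a value oracle, let $\OPT$ be the maximum of $f$ over the sets that can be packed. The multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each item $i$ independently with probability $x_i$.

\begin{thm}\label{thm:sub}
Consider one MKC, $\II=2^I$, and a non-negative submodular function $f$ with $v=\max_i f(\{i\})-f(\emptyset)>0$. Any solution $(x,z)$ of \eqref{eq:lp} can be rounded in expected polynomial time to a packing of expected value at least $F(x)-O(v\log^{5/2}(\OPT/v))$. If $f$ is monotone, a packing of expected value at least $(1-e^{-1})\OPT-O(v\log^{5/2}(\OPT/v))$ can be found in expected polynomial time.
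\end{thm}

The approximation scheme of~\cite{FKS21} covers matroids, matchings and matroid intersections alike. At the level of additive error these constraints behave very differently.

\begin{thm}\label{thm:hard}
There is a constant $c>0$ for which it is NP-hard to find a solution of profit $\OPT-c\sqrt{\OPT}$ for modular $1$-MKCP with unit profits and a bipartite matching constraint. The same therefore holds for the intersection of two partition matroids.
\end{thm}

\subsection{Related Work}

Chekuri and Khanna~\cite{CK05} gave a polynomial-time approximation scheme for Multiple Knapsack and showed that there is no fully polynomial one unless $\textnormal{P}=\textnormal{NP}$. Jansen~\cite{Ja10,Ja12} improved the running time to $2^{O(\eps^{-1}\log^4(1/\eps))}+n^{O(1)}$. This is polynomial only as long as $\eps$ is at least about $1/\log n$. For monotone submodular objectives, the ratio $1-e^{-1}-\eps$ was obtained in~\cite{FKNRS20,SZZ20} and extended to $d$-MKCP in~\cite{FKS21}.

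For Bin Packing, Rothvoss~\cite{Ro13} and Hoberg and Rothvoss~\cite{HR17} improved the error of~\cite{KK82} to $O(\log\OPT)$ bins. They glue small items into larger objects, called containers in~\cite{HR17}, and round by partial coloring. Their analysis charges a container that is left over its full weight. This suffices to count bins, but not to count items. Eisenbrand, P\'alv\"olgyi and Rothvo\ss~\cite{EPR13} connected packings with few items per bin to the discrepancy of permutations. We use both containers and this connection.

A recent preprint of OpenAI~\cite{OA26} shows that every constant additive error for Bin Packing is NP-hard to achieve. By the argument above, this carries over to Multiple Knapsack with unit profits. Quantitative lower bounds appear in~\cite{DA26,Slot26}. Doron-Arad~\cite{DA26} also shows that instances with three items per bin capture the additive gap of Bin Packing up to constants. The last phase of our Algorithm~\ref{alg:cut} is a reduction in the same spirit, and we claim no new bound for Bin Packing.

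Buchem et al.~\cite{BRVW21} study additive schemes for load balancing. There all items are packed, and each load may be off by $\eps$ times the largest weight. In our setting capacities are hard constraints.

\subsection{Technical Overview}

Consider $m$ bins of capacity $k$, items of weight between $1/2$ and $1$, and an LP solution that covers all items. Grouping sorts the items, replaces the weights in each group by a single value, and shifts each group into the space of the previous one. The first group is discarded. A basic solution of the grouped LP is guaranteed to have integral bins only if there are fewer than $m$ groups. The discarded group then has about $k$ items.

We instead cut each configuration into two pieces of weight $k/2\pm1/2$, and we round only the \emph{weights} of the pieces. Since each bin chooses just two numbers, the choices can follow the LP distribution up to $D=O(\log m)$ positions in sorted order. Each chosen weight becomes the capacity of a \emph{container}, which is a new and smaller bin. We then sort the fractional pieces, form groups of mass $1$, and give each group to one container after a shift by $D$. The contents of the containers remain fractional.

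The first $D$ groups contain about $Dk$ items, so we cannot afford to discard them. The key observation is that we do not have to. Every bin contributes the same number of pieces whatever it chooses, so the shift leaves exactly $D$ containers empty. All pieces have the same weight up to $O(1)$, so each of the first $D$ groups fits into an empty container after we trim weight $O(1)$. One halving thus loses weight $O(\log m)$, \emph{independently of $k$}. After $\log k$ halvings the containers have constant capacity.

For arbitrary capacities we first cut each bin according to the binary expansion of its capacity, so that different bins yield pieces of nearly equal weight. This step is responsible for the exponent $5/2$. To convert lost weight into lost items, we remove a few of the heaviest items and put the leftovers into the holes. Finally, a decomposition of the bins into blocks of growing size, as in~\cite{FKNRS20}, makes the error independent of the numbers of items and bins.

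\medskip
\noindent{\bf Organization.} Section~\ref{sec:grouping} presents container grouping, and Section~\ref{sec:bounded} applies it to bins of bounded capacity. Section~\ref{sec:alg} gives the algorithms for the general case. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Two standard ingredients are proved in the appendices.

\section{Container Grouping}\label{sec:grouping}

Fix an MKC $(w,B,W)$. Items of weight zero can be added to any bin, so we ignore them when packing. It is convenient to fill bins with \emph{slots}, which are positive numbers that reserve space for one item each.

A \emph{slot measure} $y$ assigns a non-negative multiplicity $y(s)$ to finitely many sizes $s>0$. For $\theta>0$ we write
\[
y[\theta]=\sum_{s\ge\theta}y(s),\qquad\text{and we let}\qquad w(y)=\sum_s s\cdot y(s)=\int_0^\infty y[\theta]\,d\theta .
\]
A multiset of slots is a slot measure, and so is a set of items, through its weights. We denote by $y^{\downarrow}$ and $y^{\uparrow}$ the multisets with $y^{\downarrow}[\theta]=\lfloor y[\theta]\rfloor$ and $y^{\uparrow}[\theta]=\lceil y[\theta]\rceil$ for all $\theta>0$.

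\begin{definition}
A \emph{configuration} for a bin $b$ is a multiset of slots of total weight at most $W(b)$. A \emph{fractional packing} $z$ gives each bin $b$ a probability distribution $z_b$ over its configurations. Let $z[\theta]=\sum_{b}\E_{C\sim z_b}\,C[\theta]$. We say that $z$ \emph{dominates} a set of items $S$ if $S[\theta]\le z[\theta]$ for all $\theta>0$.
\end{definition}

If $z$ dominates $S$, then integrating over $\theta$ gives
\begin{equation}\label{eq:volume}
w(S)\le\sum_{b\in B}W(b).
\end{equation}

\begin{obs}\label{obs:match}
Let $Z$ be a multiset of slots with $S[w(i)]\le Z[w(i)]$ for all $i\in S$. Then for every $r\le|S|$, the $r$-th heaviest item of $S$ fits into the $r$-th largest slot of $Z$.
\end{obs}

Indeed, if $i$ is the $r$-th heaviest item then $Z[w(i)]\ge S[w(i)]\ge r$.

\begin{definition}\label{def:cutting}
An \emph{$(h,\ell)$-cutting} of a fractional packing $z$ consists of $h$ \emph{classes}, a set $T(b)$ of classes for each bin $b$, and a partition of every configuration in the support of $z_b$ into possibly empty \emph{pieces}, exactly one for each class in $T(b)$. We require that
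\begin{enumerate}
\item no slot is larger than $\ell$, and
\item any two pieces of the same class, from the same bin or not, differ in weight by at most $\ell$.
\end{enumerate}
\end{definition}

The \emph{mass} of a piece is the probability of its configuration. For a class $c$ and $\theta\ge0$, let $\mu_c(\theta)$ be the total mass of the pieces of class $c$ that weigh at least $\theta$. We first choose one configuration per bin while nearly preserving all these numbers. For this we use the known bound on the discrepancy of permutations~\cite{Sr97,SST}. Its algorithmic form follows from~\cite{LM15}, as we recall in Appendix~\ref{app:perm}.

\begin{lemma}\label{lem:perm}
Given $k$ orderings of a set of $N$ elements, one can find in expected polynomial time a $\pm1$ coloring whose sum over every prefix of every ordering is $O(\sqrt k\log N)$ in absolute value.
\end{lemma}

\begin{lemma}\label{lem:choice}
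There is an integer $D=O(\sqrt h\log|B|)$ with the following property. Given an $(h,\ell)$-cutting of $z$, one can choose in expected polynomial time a configuration $C_b$ in the support of $z_b$ for every $b\in B$, so that for all $c$ and $\theta$ the chosen configurations contain at least $\mu_c(\theta)-D$ pieces of class $c$ and weight at least $\theta$.
\end{lemma}

\begin{proof}
We round the probabilities one bit at a time, as in~\cite{LSV86}. Let $2^q$ be the least power of two that exceeds the total size of the supports. Round each probability up or down to a multiple of $2^{-q}$, keeping the sum in each bin equal to $1$. This changes each $\mu_c(\theta)$ by at most $1$.

Now let $s=q,q-1,\ldots,1$, and suppose that all probabilities are multiples of $2^{-s}$. In each bin an even number of them are odd multiples. Arrange the corresponding configurations in pairs $(C^+,C^-)$ within each bin. There are at most $2^s|B|$ pairs. For each class $c$ and sign $\sigma$, order the pairs by non-increasing weight of the class-$c$ piece of $C^\sigma$, putting pairs with no such piece last. Apply Lemma~\ref{lem:perm} to these $2h$ orderings. For a pair of color $\chi$, add $\chi2^{-s}$ to the probability of $C^+$ and subtract $\chi2^{-s}$ from that of $C^-$.

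Each bin still has a probability distribution, and all probabilities are now multiples of $2^{-(s-1)}$. The change in $\mu_c(\theta)$ is $2^{-s}$ times the difference of two prefix sums of the coloring. After the step $s=1$ each bin has a single configuration, and the total change is at most
\[
1+\sum_{s\ge1}2^{-s}\cdot O\big(\sqrt h\log(2^s|B|)\big)=O(\sqrt h\log|B|).\qedhere
\]
\end{proof}

The next lemma replaces each bin $b$ by smaller bins $(b,c)$, $c\in T(b)$, which we call \emph{containers}. The loss does not depend on the weights of the pieces, only on their spread $\ell$.

\begin{lemma}[Container Grouping]\label{lem:grouping}
Given an $(h,\ell)$-cutting of a fractional packing $z$, one can find in expected polynomial time capacities $u(b,c)$ for the containers, a fractional packing $z'$ of the containers, and a slot measure $y$, such that the following hold.
\begin{enumerate}
\item Each $u(b,c)$ is the weight of a piece of class $c$, and $\sum_{c\in T(b)}u(b,c)\le W(b)$ for all $b\in B$.
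\item Every configuration that $z'$ uses for $(b,c)$ is contained in a piece of class $c$.
\item $z[\theta]=z'[\theta]+y[\theta]$ for all $\theta>0$, and $w(y)=O(\ell\,h^{3/2}\log|B|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:choice}, and let $u(b,c)$ be the weight of the class-$c$ piece of $C_b$. This gives Property~1.

Fix a class $c$, and let $u_1\ge\cdots\ge u_R$ be the capacities of its containers. Every bin with $c\in T(b)$ contributes one container, and pieces of class $c$ of total mass $1$. Hence these pieces have total mass exactly $R$. Place them on $[0,R)$ in order of non-increasing weight, each on a half-open interval whose length is its mass. For $1\le r\le R$, let the \emph{group} $\Gamma_r$ be the distribution of the piece that covers a uniformly random point of $[r-1,r)$.

Suppose that $r>D$ and that a piece of weight $\theta$ is in the support of $\Gamma_r$. Then $\mu_c(\theta)>r-1$. By Lemma~\ref{lem:choice}, more than $r-1-D$ containers of class $c$ have capacity at least $\theta$, so $u_{r-D}\ge\theta$. We may therefore give the distribution $\Gamma_r$ to container $r-D$.

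This leaves $\min\{D,R\}$ groups and equally many containers. Match them arbitrarily. From each piece in such a group, remove slots one at a time until the piece fits into its container. The capacity of the container is itself the weight of a piece of class $c$, so the initial excess is at most $\ell$. As slots have size at most $\ell$, we remove weight at most $2\ell$ from the piece.

Doing this for all classes defines $z'$, and Property~2 holds. Let $y$ count the removed slots with their probabilities. Every other slot of $z$ appears in $z'$ with the same total mass, so $z[\theta]=z'[\theta]+y[\theta]$. At most $hD$ groups were trimmed, each of mass $1$. Thus $w(y)\le2\ell hD$.
\end{proof}

\section{Bounded Capacities}\label{sec:bounded}

In this section we apply Lemma~\ref{lem:grouping} repeatedly to obtain a packing that leaves out little \emph{weight}.

\begin{lemma}\label{lem:weight}
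Let $z$ be a fractional packing of $m$ bins that dominates $S$. Suppose that the items of $S$ weigh at most $\omega$ and that the capacities are at most $\rho\omega$, where $\omega>0$ and $\rho\ge2$. In expected time polynomial in the input size and $\rho$, one can pack a subset of $S$ so that the items left out have total weight
\[
O\big(\omega\cdot\log^{3/2}\rho\cdot\log(m\rho)\big).
\]
\end{lemma}

Scale so that $\omega=1$, and shrink all slots larger than $1$ to size $1$. Then $z$ still dominates $S$. We use two operations on a configuration of a bin or container of capacity $u$. To \emph{pad} it is to add at most $\lceil u\rceil$ slots of size at most $1$ so that its weight becomes exactly $u$. To \emph{cut it near $a\in[0,u]$} is to lay its slots consecutively on $[0,u]$ and split it at the slot boundary nearest to $a$, breaking ties to the left. This boundary is within $1/2$ of $a$ and is non-decreasing in $a$. The pseudocode is given in Algorithm~\ref{alg:cut}.

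\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Items $S$ of weight at most $1$, and a fractional packing $z$ that dominates $S$, with $m$ bins of capacity at most $\rho$ and slots of size at most $1$.}
Let $H=\lfloor\log\rho\rfloor$. Write $W(b)=\sum_{j\in J(b)}2^j+r_b$ with $J(b)\subseteq\{1,\ldots,H\}$ and $0\le r_b<2$. Pad each configuration of $b$ and cut it near the partial sums of this expansion. The piece for $2^j$ has class $j$, and the last piece has class $0$. Apply Lemma~\ref{lem:grouping}. A container of class $j$ gets \emph{level} $j$.\label{step:binary}\;
For $j=H,H-1,\ldots,2$: pad each configuration of each level-$j$ container and cut it near half the capacity, into a left and a right piece. Apply Lemma~\ref{lem:grouping} to all level-$j$ containers together, with the classes left and right. The new containers get level $j-1$.\label{step:halve}\;
Declare all containers \emph{active}. For $r=0,1,\ldots,\lceil\log 3m\rceil-1$: lay out each configuration $C$ of each active container on $[0,w(C)]$, and split it into a slot covering $w(C)/2$, the slots to its left, and the slots to its right. Apply Lemma~\ref{lem:grouping} to all active containers together, with the classes middle, left and right. The new middle containers are \emph{final}, and the other new containers are active.\label{step:small}\;
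Let $Z$ be the multiset of positive capacities of the final containers, and let $y$ be the sum of the slot measures returned by Lemma~\ref{lem:grouping}. Match the items heavier than $1/m$ to the slots of $Z+y^{\downarrow}$ in sorted order. Pack each item matched to $Z$ in its container.\label{step:match}\;
Add the items of weight at most $1/m$ to the bins by First-Fit, skipping those that do not fit.\label{step:sand}\;
\caption{Packing with Bounded Capacities}
\label{alg:cut}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
At any time the algorithm holds a family of containers, each located in an original bin. By Property~1 of Lemma~\ref{lem:grouping}, the containers in bin $b$ have total capacity at most $W(b)$. Let $z'$ be their fractional packing, and let $y$ be the sum of the slot measures returned so far. Padding only adds slots, so Property~3 maintains the invariant
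\begin{equation}\label{eq:inv}
S[\theta]\le z'[\theta]+y[\theta]\qquad\text{for all }\theta>0.
\end{equation}
We check that each step uses a valid cutting, and we bound its contribution to $w(y)$.

In Step~\ref{step:binary}, a piece of class $j\ge1$ has weight in $[2^j-1,2^j+1]$, and a piece of class $0$ has weight in $[0,3]$. The set $T(b)=J(b)\cup\{0\}$ depends only on the bin. This is an $(H+1,3)$-cutting, and it contributes $O(H^{3/2}\log m)$.

In Step~\ref{step:halve}, suppose that the level-$j$ containers have capacities in $[2^j-1,2^j+1]$. Half of such a capacity is within $1/2$ of $2^{j-1}$, so both pieces have weight in $[2^{j-1}-1,2^{j-1}+1]$. Thus we have a $(2,2)$-cutting, and by Property~1 the assumption holds for level $j-1$. In each original bin, the sum of $2^{\text{level}}$ over the containers of positive level never changes and is at most $\rho$. Hence there are at most $m(\rho/2+1)\le m\rho$ containers, and the step contributes $O(H\log(m\rho))$ in total. At its end all capacities are at most $3$.

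In Step~\ref{step:small}, we claim that round $r$ starts with at most $2^rm\rho$ active containers, of capacity at most $\ell_r=3\cdot2^{-r}$. If so, all their slots and pieces weigh at most $\ell_r$, and we have a $(3,\ell_r)$-cutting (an empty configuration gives three empty pieces). Left and right pieces weigh at most $\ell_r/2$, so the claim follows for $r+1$. The step contributes $\sum_{r\ge0}O(2^{-r}\log(2^rm\rho))=O(\log(m\rho))$. Altogether,
\[
w(y)=O\big(\log^{3/2}\rho\cdot\log(m\rho)\big).
\]

After Step~\ref{step:small}, the active containers have capacity at most $1/m$. By Property~2, every configuration of a final container has at most one slot. Therefore $z'[\theta]\le Z[\theta]$ for $\theta>1/m$. Since $S[\theta]$ and $Z[\theta]$ are integers, \eqref{eq:inv} gives $S[\theta]\le Z[\theta]+y^{\downarrow}[\theta]$ for $\theta>1/m$. By Observation~\ref{obs:match}, each item in Step~\ref{step:match} fits into the slot to which it is matched. The items matched to $y^{\downarrow}$ weigh at most $w(y^{\downarrow})\le w(y)$ in total.

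If Step~\ref{step:sand} skips no item, only these items are left out. Otherwise, every bin has less than $1/m$ free space. The packed weight then exceeds $\sum_bW(b)-1$, and by \eqref{eq:volume} the items left out weigh less than $1$.

For the running time, note that Lemma~\ref{lem:grouping} turns each configuration into at most $h$ pieces and increases the total support further by at most one per new container. After Step~\ref{step:binary} there are $O(\log(m\rho))$ applications, each with $h\le3$, so the supports have polynomial size. The probabilities keep a common denominator throughout, and so do the slot sizes and capacities.
\end{proof}

\section{Approximation Algorithm}\label{sec:alg}

The algorithm first selects a set of items that is dominated in each MKC, and then packs this set separately for each MKC. We begin with the packing.

\subsection{Packing a Dominated Set}

In this subsection, $z$ is a fractional packing of $m$ bins that dominates $S$, the profits are in $[0,1]$, and $K\ge2$ is an integer with $p(S)\le K$. Running times are expected, and polynomial in the input size and $K$.

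\begin{lemma}\label{lem:few}
One can pack a subset of $S$ of profit at least $p(S)-O(\log^{5/2}(mK))$.
\end{lemma}

\begin{proof}
Let $\rho=mK$. Let $E=O(\log^{5/2}(mK))$ be an integer such that Lemma~\ref{lem:weight}, with these values of $m$ and $\rho$, leaves out weight at most $E\omega$. Put $L=3E+1$. If $|S|\le L$ we pack nothing. Otherwise, let $\omega$ be the weight of the $L$-th heaviest item of $S$, and let $S'$ be $S$ without its $L$ heaviest items. Then $p(S')\ge p(S)-L$, and the items of $S'$ weigh at most $\omega$.

Suppose first that $w(S')\ge\rho\omega$. Sort $S'$ by non-decreasing ratio $p_i/w(i)$, and let $R$ be the shortest prefix of weight at least $m\omega$. Without its last item, $R$ has profit at most $m\omega\cdot p(S')/w(S')\le1$, so $p(R)\le2$. We claim that First-Fit packs $S'\setminus R$. If an item did not fit, the weight packed so far would exceed $\sum_bW(b)-m\omega$. By \eqref{eq:volume} this is at least $w(S'\setminus R)$, a contradiction.

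Now suppose that $w(S')<\rho\omega$. If some bin has capacity at least $\rho\omega$, it holds all of $S'$. Otherwise, add to $S'$ exactly $L$ dummy items of weight $\omega$. The resulting set is dominated by $z$, because the dummies are no heavier than the $L$ removed items. Apply Lemma~\ref{lem:weight} to this set. It leaves out at most $E$ dummies, so at least $2E+1$ dummies are packed. Deleting them creates $2E+1$ holes of size $\omega$. The items of $S'$ that were left out weigh at most $\omega$ each and at most $E\omega$ in total. First-Fit packs them into $2E+1$ bins of capacity $\omega$, since all but one of the bins it opens are more than half full. Thus all of $S'$ is packed.
\end{proof}

We next remove the dependence on $m$.

\begin{lemma}\label{lem:pack}
One can pack a subset of $S$ of profit at least $p(S)-O(\log^{5/2}K)$.
\end{lemma}

\begin{proof}
By increasing $K$, we may assume that it exceeds a suitable constant. Sort the bins by non-increasing capacity. Let the block $\mathcal{B}_0$ consist of the first $K$ bins, and for $j\ge1$ let $\mathcal{B}_j$ consist of the bins in positions $2^{j-1}K+1,\ldots,2^jK$. The last block may be incomplete. Let $z^j$ be the restriction of $z$ to $\mathcal{B}_j$.

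Since $S[\theta]\le\sum_j\lceil z^j[\theta]\rceil$, Observation~\ref{obs:match} matches $S$ into the slots of the multisets $(z^j)^{\uparrow}$. This partitions $S$ into sets $S_j$ with $S_j[\theta]\le\lceil z^j[\theta]\rceil$ for all $\theta>0$. In particular, $z^j$ dominates $S_j$ without its heaviest item. Moreover, no item of $S_j$ is heavier than the largest capacity $\omega_j$ in $\mathcal{B}_j$.

For $j=0$, discard the heaviest item and apply Lemma~\ref{lem:few}. As $|\mathcal{B}_0|\le K$, we lose profit $O(\log^{5/2}K)$.

For $j\ge1$ with $S_j\ne\emptyset$, set the heaviest item aside and apply Lemma~\ref{lem:weight} with $\omega=\omega_j$ and $\rho=2$. The items of $S_j$ that remain unpacked weigh $O(\omega_j\log(2^jK))$ in total. First-Fit divides them into $e_j=O(\log(2^jK))$ sets of weight at most $\omega_j$, and each of these sets fits into any bin of $\mathcal{B}_{j-1}$. We have $|\mathcal{B}_{j-1}|\ge2^{j-2}K\ge e_j$, because $K$ is large. After all blocks are packed, we empty the $e_j$ least profitable bins of $\mathcal{B}_{j-1}$ and put the $e_j$ sets there, for every such $j$. The profit lost in this way is at most
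\[
\sum_{j\ge1}\frac{e_j}{2^{j-2}K}\cdot p(S)\le\sum_{j\ge1}\frac{O(\log(2^jK))}{2^{j-2}}=O(\log K).\qedhere
\]
\end{proof}

\subsection{Selecting the Items}

The configuration LP can be solved almost exactly by standard methods. A similar statement appears in~\cite{FKS21}, and we give a proof in Appendix~\ref{app:lp}.

\begin{lemma}\label{lem:lp}
For a matroid constraint and profits in $[0,1]$, a solution $(x,z)$ of the configuration LP with $p\cdot x\ge\LP-3$ can be found in polynomial time.
\end{lemma}

For each $t$, order the items by non-increasing weight $w_t$, and call a prefix of this order a \emph{$t$-prefix}. Write $x(X)=\sum_{i\in X}x_i$. We look for an independent set that has at most $x(X)$ items in every such prefix $X$. We halve the number of fractional coordinates repeatedly, as in~\cite{KK82,Bo90}. The proof uses a theorem of Grandoni, Ravi, Singh and Zenklusen~\cite{GRSZ14}: \emph{a point on a face of dimension $k$ of a matroid polytope has at most $2k$ fractional coordinates}.

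\begin{lemma}\label{lem:select}
Let $\II$ be a matroid constraint, $x\in P(\II)$, $p\in[0,1]^I$, and $K\ge\max\{2,p\cdot x\}$. One can find in polynomial time a set $S\in\II$ such that $|S\cap X|\le x(X)$ for every $t$ and every $t$-prefix $X$, and
\[
p\cdot x-O(d^2\log(dK))\le p(S)\le p\cdot x.
\]
\end{lemma}

\begin{proof}
For an integer $r\ge1$, let $X_{t,r}$ be the longest $t$-prefix with $x(X_{t,r})\le r$. Start with $a=(1-1/K)x$. While the number $N$ of fractional coordinates of $a$ is at least $16d$, do the following. For each $t$, divide the fractional coordinates, in the $t$-th order, into consecutive groups of $16d$, the last one possibly smaller. Replace $a$ by a vertex of the polytope of all $a'\in P(\II)$ that agree with $a$ on its integral coordinates and satisfy
\[
p\cdot a'=p\cdot a,\qquad a'(G)=a(G)\ \text{ for all groups }G,\qquad a'(X_{t,r})=a(X_{t,r})\ \text{ for all } t \text{ and } r\le\tfrac{N}{16d}.
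\]
Such a vertex can be found in polynomial time~\cite{GLS93}. There are at most $1+(N/16+d)+N/16\le N/4$ displayed equations, and fixing the integral coordinates defines a face of $P(\II)$. Hence the vertex lies on a face of $P(\II)$ of dimension at most $N/4$, and it has at most $N/2$ fractional coordinates.

Let $S_0$ be the set of coordinates equal to $1$ at the end. Then $S_0\in\II$ and $p\cdot x-1-16d\le p(S_0)\le p\cdot x$.

A $t$-prefix splits at most one group of the $t$-th order, so an iteration changes $a(X_{t,r})$ by at most $16d$. It can change this value only if $16d\le N<16dr$, which happens in at most $1+\log r$ iterations. Let $X$ be a $t$-prefix and $r=\lfloor x(X)\rfloor+1$. Then $X\subseteq X_{t,r}$, and
\[
|S_0\cap X|\le\Big(1-\frac1K\Big)r+16d(1+\log r)\le x(X)+1+16d\big(1+\log(16dK)\big).
\]
The second inequality uses $\log r\le\log(16dK)+r/(16dK)$. Thus $|S_0\cap X|\le x(X)+\Delta$ for an integer $\Delta=O(d\log(dK))$. To obtain $S$, remove from $S_0$ its first $\Delta$ items in each of the $d$ orders. This costs at most $d\Delta$, and $|S\cap X|\le\max\{0,|S_0\cap X|-\Delta\}\le x(X)$.
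\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{MKCs $(w_t,B_t,W_t)$ for $1\le t\le d$, a matroid constraint $\II$, and profits $p\in[0,1]^I$.}
Find $(x,z)$ by Lemma~\ref{lem:lp}, and let $K=\lceil p\cdot x\rceil+2$.\;
Select $S\in\II$ by Lemma~\ref{lem:select}.\;
For each $t$, pack a subset $S^t\subseteq S$ into $B_t$ by Lemma~\ref{lem:pack}.\;
Return $\bigcap_{t=1}^dS^t$ with the $d$ packings restricted to it.\;
\caption{Modular $d$-MKCP with a Matroid Constraint}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg:main}. Fix $t$, and view $z_t=(z_{t,b})_{b\in B_t}$ as a fractional packing. For $\theta>0$, the set $X=\{i\mid w_t(i)\ge\theta\}$ is a $t$-prefix. By Lemma~\ref{lem:select} and \eqref{eq:lp} we have $|S\cap X|\le x(X)\le z_t[\theta]$. So $z_t$ dominates $S$, and Lemma~\ref{lem:pack} applies. The output is a subset of $S$, hence independent, and its profit is at least
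\[
\LP-3-O(d^2\log(dK))-O(d\log^{5/2}K).
\]
If $d>K$, the error allowed by the theorem exceeds $\LP$. Otherwise $\log(dK)=O(\log K)$, and $K\le\LP+3$. In both cases the profit is at least $\LP-g(\LP)$, where $g(a)=c_0\big(d\ln^{5/2}(a+16)+d^2\ln(a+16)\big)$ for a constant $c_0$.

The ratio $g(a)/a$ is decreasing for $a>0$. Hence, if $\OPT>g(\OPT)$, then $\LP-g(\LP)\ge\OPT-g(\OPT)$. If $\OPT\le g(\OPT)$, the bound in terms of $\OPT$ is trivial.
\end{proof}

Randomness enters only through Lemma~\ref{lem:perm}. Using instead the deterministic coloring of Bohus~\cite{Bo90}, whose discrepancy is $O(k\log N)$, gives a deterministic algorithm with exponent $3$ in place of $5/2$.

\begin{proof}[Proof of Corollary~\ref{cor:sched}]
Scale the job sizes and speeds to integers, and let $\sigma$ be the product of the speeds. The optimal makespan $\tau^*$ is a multiple of $1/\sigma$. A deadline $\tau$ defines a Multiple Knapsack instance with unit profits, in which a machine of speed $s$ is a bin of capacity $\tau s$. Accept $\tau$ if Lemma~\ref{lem:lp} returns a value of at least $n-3$. Every $\tau\ge\tau^*$ is accepted. Binary search finds an accepted multiple $\tau$ of $1/\sigma$ such that $\tau=0$ or $\tau-1/\sigma$ is not accepted. Then $\tau\le\tau^*$ and $\LP\ge n-3$, and we apply Theorem~\ref{thm:main}.
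\end{proof}

\subsection{Submodular Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Scale $f$ so that $v=1$, and number the items $1,\ldots,n$ by non-increasing weight. We apply randomized pipage rounding~\cite{AS04,CCPV11} in this order. As long as $x$ has two fractional coordinates, take the first two, $i$ and $j$. Move along $e_i-e_j$ or $e_j-e_i$ until one of them is integral, choosing the direction at random so that the expected move is zero. If a single fractional coordinate remains, round it to $0$ or $1$ preserving its expectation. The function $F$ is convex along $e_i-e_j$ and linear in each coordinate, so the resulting set $R$ satisfies $\E f(R)\ge F(x)$.

The sum over a prefix $X$ does not change while $X$ contains two fractional coordinates. Afterwards at most one coordinate in $X$ changes. Hence $|R\cap X|\le\lceil x(X)\rceil$, and $z$ dominates $R$ without its heaviest item.

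For $i\in R$ let $p_i=f(R\cap\{1,\ldots,i\})-f(R\cap\{1,\ldots,i-1\})$. By submodularity, $p_i\le1$ and $f(R')\ge f(\emptyset)+p(R')$ for all $R'\subseteq R$, with equality for $R'=R$. Let $S$ be $R$ without its heaviest item and without the items with $p_i<0$. Then $f(\emptyset)+p(S)\ge f(R)-1$. Lemma~\ref{lem:pack} packs a subset of $S$ of value at least
\[
f(\emptyset)+p(S)-O(\log^{5/2}p(S)).
\]
This value is at most $\OPT$, so $p(S)\le2\OPT+O(1)$. The value is therefore at least $f(R)-O(\log^{5/2}\OPT)$. Taking expectations proves the first statement.

For monotone $f$, run the continuous greedy algorithm~\cite{CCPV11} for $n^2$ steps of length $n^{-2}$. In each step we estimate $\nabla F(x)\in[0,1]^I$ by sampling, with expected $\ell_1$ error at most $1$. We use the estimate as the profit vector in Lemma~\ref{lem:lp} and move in the direction $a$ that it returns. Then $\E[a\cdot\nabla F(x)]\ge\OPT-F(x)-O(1)$. The second derivatives of $F$ are at most $1$ in absolute value, so the step gains at least $n^{-2}(\OPT-F(x)-O(1))$ in expectation. The final point thus has $\E F(x)\ge(1-e^{-1})\OPT-O(1)$. It is an average of solutions of \eqref{eq:lp}, so the first statement applies to it.
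\end{proof}

\section{Matching Constraints}\label{sec:hard}

Lemma~\ref{lem:pack} does not depend on $\II$, so Theorem~\ref{thm:hard} reflects the difficulty of \emph{selecting} a dominated matching. We reduce from $3$-Dimensional Matching. An instance has three disjoint sets of $q$ elements each, and a family of triples, each with one element from every set. Petrank~\cite{Pe94} showed that there are constants $\kappa$ and $\beta>0$ for which the following is NP-hard. Given an instance in which each element lies in at most $\kappa$ triples, decide whether there are $q$ disjoint triples or at most $(1-\beta)q$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Number the elements $e=1,\ldots,3q$, and let $\deg(e)$ be the number of triples containing $e$. We may assume $\deg(e)\ge1$. Put $s_e=10q+3e$.

For each triple, create a cycle with $12q$ edges, labeled \emph{on} and \emph{off} alternately. The graph is the disjoint union of these cycles, so it is bipartite. Divide each cycle into three paths of $4q$ edges, one for each element of the triple. In the path of $e$, give $q$ of the on-edges weight $s_e$, the other $q$ on-edges weight $s_e-2$, and the $2q$ off-edges weight $s_e-1$.

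For each element $e$, create $n_e=2q\deg(e)$ bins: $q$ of capacity $s_e$, $q$ of capacity $s_e-2$, and the rest of capacity $s_e-1$. All weights and capacities lie in $(10q,19q]$, so a bin holds at most one item. The number of bins is $N=\sum_en_e\le6\kappa q^2$, which is also the size of a perfect matching of the graph.

If there are $q$ disjoint triples, take the on-edges of their cycles and the off-edges of all other cycles. These edges fill the bins exactly, so $\OPT=N$.

Conversely, let $S$ be a solution with $|S|=N-r$ and $r<q$. A matching has at most $2q$ edges in each path, so $S$ has at most $n_e$ edges in the paths of $e$. Consequently, it has at least $A_e-r$ edges in the paths of the elements $e'>e$, where $A_e=\sum_{e'>e}n_{e'}$. All but at most $r$ cycles are perfectly matched by $S$, and so are entirely on or entirely off. Call an element \emph{clean} if the cycles of all its triples are perfectly matched.

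Let $e$ be clean, and suppose that $k$ of its triples are on. Comparing the items of weight at least $s_e$ with the bins that can hold them, and doing the same for $s_e-1$, we get
\[
A_e-r+qk\le A_e+q\qquad\text{and}\qquad A_e-r+n_e-qk\le A_e+n_e-q.
\]
Since $r<q$, these give $k=1$. Hence the on-triples whose three elements are clean are pairwise disjoint. At least $q-r$ elements of the first set are clean, so there are at least $q-r$ on-triples. At most $3r\kappa$ triples contain an element that is not clean. We have thus found at least $q-(3\kappa+1)r$ disjoint triples.

It follows that if there are at most $(1-\beta)q$ disjoint triples, then
\[
\OPT\le N-\frac{\beta q}{3\kappa+1}\le N-\frac{\beta}{(3\kappa+1)\sqrt{6\kappa}}\sqrt N .
\]
For any constant $c$ below the coefficient of $\sqrt N$, a solution of profit at least $\OPT-c\sqrt{\OPT}$ distinguishes the two cases.
\end{proof}

\appendix

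\section{Coloring Permutations}\label{app:perm}

We use the following theorem of Lovett and Meka~\cite{LM15}. Let $\chi_0\in[-1,1]^M$, let $v_1,v_2,\ldots\in\mathbb{R}^M$ be finitely many vectors, and let $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le M/16$. For small $\delta>0$, in expected time polynomial in the input size and $1/\delta$, one can find $\chi\in[-1,1]^M$ such that $|\langle\chi-\chi_0,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$, and $|\chi_i|\ge1-\delta$ for at least half of the coordinates.

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
We may assume that $N$ is large. Start with $\chi=0$, let $\delta=1/N$, and call a coordinate \emph{alive} if $|\chi_i|<1-\delta$. Suppose that $M$ coordinates are alive, and restrict the orderings to them. A \emph{dyadic interval} of length $2^j$ consists of the positions $a2^j+1,\ldots,(a+1)2^j$ of a restricted ordering, where $(a+1)2^j\le M$. There are at most $kM2^{-j}$ of them. Let $Q=\lceil\log64k\rceil$. Give the indicator vector of such an interval the parameter $\lambda=0$ if $j\ge Q$, and $\lambda=\sqrt{32(Q-j)}$ otherwise. Then
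\[
\sum e^{-\lambda^2/16}\le kM2^{-Q}\Big(2+\sum_{s\ge1}(2e^{-2})^s\Big)\le\frac{3M}{64},
\]
so the theorem applies to the alive coordinates. A prefix is a disjoint union of dyadic intervals of distinct lengths, so its sum changes by at most $\sum_{s\ge1}\sqrt{32s}\cdot2^{(Q-s)/2}=O(\sqrt k)$. After $O(\log N)$ rounds no coordinate is alive. Rounding each coordinate to its sign changes any sum by at most $N\delta=1$.
\end{proof}

\section{Solving the Configuration LP}\label{app:lp}

We use the multiplicative weights method in the following form (see~\cite{AHK12}). Let $g_1,\ldots,g_M$ be affine functions on a convex set $\Omega$, with $|g_j|\le U$. Suppose that an oracle maximizes any convex combination of the $g_j$ over $\Omega$ up to an additive $\eta/2$. Then the average of the answers to $O(U^2\eta^{-2}\log M)$ efficiently computable queries is a point at which $\min_jg_j$ is within $\eta$ of its maximum over $\Omega$.

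\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $\Omega$ be the set of all pairs $(x,z)$ as in the configuration LP, without the constraints \eqref{eq:lp}. For $V\in\{0,1,\ldots,n\}$, apply the method with $\eta=1/n$ to the functions
\[
p\cdot x-V\qquad\text{and}\qquad\sum_{b\in B_t}\Pr_{C\sim z_{t,b}}(i\in C)-x_i\quad(i\in I,\ 1\le t\le d).
\]
They are bounded in absolute value by $n+\sum_t|B_t|$. Maximizing a convex combination separates into one maximum-weight independent set problem and one Knapsack problem per bin, with item values summing to at most $1$. We solve the former greedily, and the latter by the scheme of~\cite{IK75} with accuracy $\eta/(2\sum_t|B_t|)$. The resulting distributions have polynomial support.

Decrease each $x_i$ just enough to satisfy \eqref{eq:lp}. The point stays in $P(\II)$, which is downward closed. Return the best solution over all $V$. For $V=\lfloor\LP\rfloor$, some point of $\Omega$ makes all the functions non-negative, so the method finds a point at which they are all at least $-1/n$. Each $x_i$ is then decreased by at most $1/n$, and the final profit is at least $V-1/n-1\ge\LP-3$.
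\end{proof}

\end{document}
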